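\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{applem}{Lemma}
\renewcommand{\theapplem}{A.\arabic{applem}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{center}
{\Large\bfseries On Sparse Change-Point Detection Based on\\[3pt] Arbitrary Pairwise Distances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Many change-point methods see the data only through pairwise distances, and when one distance fails in high dimension, the usual remedy is to try another. We determine how far this remedy can go when the change affects $d^{\beta}$ of $d$ independent coordinates. The distance may be any function of two observations, recorded with $d^{o(1)}$ bits, and the method may be any function of the whole distance matrix. The critical sample size for detection is then $d^{\gamma^*+o(1)}$, whenever $\gamma^*=\min\{1/2-\beta,(\rho-\beta)/2\}$ is positive. Here $\rho\in(0,1]$ is a tail index of the coordinatewise likelihood ratio. Thus a change that can be found from $O(\log d)$ raw observations needs polynomially many under every distance. A standard distance attains the first branch of this boundary, and a new metric attains the second. For Gaussian location changes, we also obtain the best exponent of the localisation error over all distances.
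\end{quotation}

\section{Introduction}

Let $\Z_1,\ldots,\Z_n$ be independent $d$-dimensional observations whose distribution may change after an unknown time $\tau$. One wants to test whether such a change has occurred and, if so, to estimate $\tau$. A large family of nonparametric methods does this using pairwise distances alone. It includes methods based on the energy statistic (Matteson and James, 2014), on similarity graphs (Chen and Zhang, 2015) and on kernels (Arlot et al., 2019).

In high dimension, the choice of the distance matters. With small samples, the Euclidean energy statistic responds essentially to means and total variances only (Chakraborty and Zhang, 2021; Zhu and Shao, 2021), and Yan and Zhang (2023) described which further moments become visible to such statistics as the sample grows. Sarkar and Ghosh (2018) introduced distances of the form $h\{d^{-1}\sum_q\psi(|x^{(q)}-y^{(q)}|)\}$, which respond to general differences in the marginals. Ghoshal, Banerjee and Ghosh (2025) built change-point methods on them, and recommended the \emph{exponential distance}, given by $h(t)=t$ and $\psi(t)=1-e^{-t}$. They also studied the following two sparse changes (their Examples 5 and 6). In both, the coordinates are independent and are $N(0,1)$ before the change.

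\begin{example}\label{ex:loc}
After the change, $\lfloor d^\beta\rfloor$ of the coordinates are $N(1,1)$.
\end{example}
\begin{example}\label{ex:scale}
After the change, $\lfloor d^\beta\rfloor$ of the coordinates are $N(0,3)$.
\end{example}

For the $\ell_2$, $\ell_1$ and exponential distances, they proved consistency with fixed $n$ when $\beta>1/2$. At $\beta=0.4$, all three distances performed poorly in their simulations unless $n$ grew with $d$. For Example~\ref{ex:loc}, their sufficient sample size is $d^{1-2\beta}$, up to logarithmic and trimming factors. On the other hand, methods that inspect individual coordinates can exploit sparsity (Wang and Samworth, 2018; Liu et al., 2021), and $O(\log d)$ observations suffice in both examples. So, is the difficulty due to these three distances, or to the use of distances as such? Could a better distance, or a better use of the distance matrix, remove it?

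The results on distances mentioned above concern particular statistics and families of distances. An answer for all methods has to control the joint law of the whole distance matrix (see also Song, 2026), and it has to do so for every distance. The closest results that we know of come from inference under communication constraints. Shamir (2014) and Braverman et al.\ (2016) showed that the number of bits needed to learn a sparse mean scales with $d$, when different machines hold different observations. Steinhardt et al.\ (2016) and Feldman and Ghazi (2017) allowed functions of several observations, but these are evaluated on fresh observations or replaced by approximate expectations. In a distance matrix, each observation enters $n-1$ entries. The law of the matrix given the data therefore lacks the factorisation over observations that underlies the argument of Braverman et al.\ (2016).

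In this article, we find the sample size exponent of the best distance-based method. Section~\ref{sec:model} describes the framework. Section~\ref{sec:lower} gives non-asymptotic lower bounds that hold for all distances. Section~\ref{sec:upper} constructs distribution-free tests that attain them. The critical sample size turns out to be $d^{1/2-\beta}$ in Example~\ref{ex:loc} and $d^{1/6-\beta/2}$ in Example~\ref{ex:scale}. Hence the failure at $\beta=0.4$ is unavoidable in the first example, but not in the second. Section~\ref{sec:conclusion} has some closing remarks, and the proofs are in the Appendix.

\section{Distance-based methods and the sparse model}\label{sec:model}

Let $P\ne Q$ be distributions on $\R$, where $Q$ has density $L$ with respect to $P$. Let $S\subset\{1,\ldots,d\}$ have $s$ elements, $1\le s\le d/2$. Under $\P_{\tau,S}$, the entries $Z_i^{(q)}$ are independent, with
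\[
Z_i^{(q)}\sim Q\ \text{ if } i>\tau \text{ and } q\in S,\qquad Z_i^{(q)}\sim P\ \text{ otherwise}.
\]
The case $\tau=n$ is the null hypothesis. For $B\ge1$, a \emph{$B$-bit distance matrix} is an array
\[
M=\big(\varphi_{ij}(\Z_i,\Z_j)\big)_{1\le i<j\le n},
\]
where each $\varphi_{ij}$ is a measurable function taking at most $2^B$ values. These functions may be designed with knowledge of $n,d,s,P$ and $Q$, but not of $S$. We do not require symmetry, continuity or the triangle inequality. A \emph{distance-based method} is any function of $M$, possibly randomised. We write $\mathcal M_\tau$ for the law of $M$ under $\P_{\tau,S}$ when $S$ is chosen uniformly at random.

Every fixed distance or kernel stored in floating point fits this definition, and so do the graphs and other dissimilarities computed from it. Using $k$ distances together only multiplies $B$ by $k$. Some limit on the precision is necessary. To see this, fix a set $E$ with $P(E)\neq Q(E)$. Compare, in each coordinate, the frequencies of $E$ at the two ends of the sequence. If $\tau/n$ is bounded away from $0$ and $1$, Hoeffding's inequality and a union bound show that this detects the change from $O(\log d)$ observations. The $d$-bit number $\sum_q2^{-q}|1_E(x^{(q)})-1_E(y^{(q)})|$ encodes everything needed for this comparison.

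Our bounds depend on $P$ and $Q$ through the tail of $L$. Define
\[
G(t)=P(L>t),\qquad \Lambda_r=\int_0^\infty G(t)^{1-r}\,dt\quad(0<r<1).
\]
To obtain exact exponents, we use the Neyman--Pearson power function $\pi(x)=\sup\{Q(E):P(E)\le x\}$ and the following assumption.
\begin{enumerate}
\item[(A)] $P$ has no atoms, and $\pi(x)=x^{\rho+o(1)}$ as $x\downarrow0$ for some $\rho\in(0,1]$.
\end{enumerate}
Under (A), $\Lambda_r<\infty$ for all $r<\rho$ (Lemma~\ref{lem:layer}). If $P$ has no atoms and $L$ is bounded, then $\rho=1$. For $P=N(0,1)$ and $Q=N(\mu,1)$, we have $\pi(x)=\Phi\{\Phi^{-1}(x)+|\mu|\}$, and again $\rho=1$. For $Q=N(0,\lambda)$ with $\lambda>1$, we have $\pi(x)=2\Phi\{\Phi^{-1}(x/2)/\sqrt\lambda\}$ and $\rho=1/\lambda$.

\section{Limits common to all distance functions}\label{sec:lower}

The power of a level $\alpha$ test based on $M$, averaged over $S$, is at most $\alpha+\TV(\mathcal M_\tau,\mathcal M_n)$, where $\TV$ is the total variation distance. Our main result bounds this quantity.

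\begin{thm}\label{thm:detect}
Suppose that $\Lambda_r<\infty$ for some $r\in(0,1)$. There is a constant $C$, depending only on $r$ and $\Lambda_r$, such that for all $n,d,s,\tau$ and every $B$-bit distance matrix,
\[
\TV(\mathcal M_\tau,\mathcal M_n)\le C\,s\left\{n\Big(\frac Bd\Big)^{1/2}+n^2\Big(\frac Bd\Big)^{r}\right\}.
\]
\end{thm}

The second result compares two locations of the change.

\begin{thm}\label{thm:locate}
Suppose that $\Lambda_r<\infty$ for some $r\in[1/2,1)$. For $0\le\tau<\tau+m\le n$ and every $B$-bit distance matrix,
\[
\TV(\mathcal M_\tau,\mathcal M_{\tau+m})\le s\,(4\Lambda_r^2\,mn)^{1/(2r)}\Big(\frac Bd\Big)^{1/2}.
\]
\end{thm}

The idea is easiest to see when $s=1$ and $L\le2$. We generate two null versions of each observation. They are coupled so that, for each coordinate $q$, a random choice $\mathbf J_q\in\{1,2\}^n$ of versions gives a sample with a change in coordinate $q$. The choices $\mathbf J_1,\ldots,\mathbf J_d$ are independent and uniform. The distance matrices of all these $d$ samples are submatrices of one table, which has only $O(n^2B)$ bits. So, if $n^2B\ll d$, a typical $\mathbf J_q$ is almost independent of the table. But an independent choice of versions gives a null sample.

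Tabulating messages over many inputs is a device from simultaneous-message complexity (Babai et al., 2003), and the entropy count is the one familiar from random access codes (Nayak, 1999). For unbounded $L$, we use random numbers of versions. This proves Theorem~\ref{thm:detect} for $r\le1/2$, but it loses a power of $n$ for $r>1/2$. In that case, we expand in the posterior probabilities of the choices and bound the linear term separately. The remaining terms are small enough to compensate for the larger table.

\section{Methods that attain these limits}\label{sec:upper}

From now on, we fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$, and we assume that $\delta n\le\tau\le(1-\delta)n$ under the alternative. The distributions $P$ and $Q$ are fixed. Limits are taken as $d\to\infty$, and they are uniform in $\tau$ and $S$.

\subsection{A method based on the exponential distance}

Let $\tilde\varphi(\x,\y)$ be $d^{-1}\sum_q\{1-\exp(-|x^{(q)}-y^{(q)}|)\}$, rounded to the nearest multiple of $d^{-2}$. It has $O(\log d)$ bits. Put $b=\lfloor\delta n/2\rfloor$ and $N=n-2b$. We use the first $b$ and the last $b$ observations as references, and give the others the scores
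\[
\xi_i=\frac db\sum_{j=1}^b\big\{\tilde\varphi(\Z_{b+i},\Z_j)-\tilde\varphi(\Z_{b+i},\Z_{n+1-j})\big\},\qquad i=1,\ldots,N.
\]
Let $R_t=\sum_{i\le t}(\bar\xi-\xi_i)$ and $V=\sum_{i\le N}(\xi_i-\bar\xi)^2$. We declare a change if $\max_{1\le t<N}R_t>4\sqrt{V/\alpha}$, and estimate it by $\hat\tau=b+\operatorname{argmax}_{1\le t<N}R_t$. This method uses no knowledge of $P$, $Q$ or $s$.

\begin{thm}\label{thm:exp}
This test has level $\alpha$ for every i.i.d.\ sequence. If $n\to\infty$ and $ns/\sqrt d\to\infty$, then
\begin{enumerate}
\item[$(a)$] the change is detected with probability tending to one;
\item[$(b)$] $|\hat\tau-\tau|=O_P\{1/s+d/(ns^2)\}$.
\end{enumerate}
\end{thm}

\subsection{A metric for heavy-tailed likelihood ratios}

Now let $s=\lfloor d^\beta\rfloor$ and $n=\lfloor d^\gamma\rfloor$, where $0\le\beta<1$ and $\gamma>0$. The second term in Theorem~\ref{thm:detect} reflects another way of using a distance. If two observations are both extreme in some coordinate, their distance can report which coordinate it is.

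For sets $E_1,E_2\subset\R$, let $\kappa(\x,\y)$ be the smallest $q$ with $(x^{(q)},y^{(q)})\in(E_1\times E_2)\cup(E_2\times E_1)$, and let it be $0$ if there is no such $q$. Define
\[
\varphi^\dagger(\x,\y)=1+\kappa(\x,\y)/d\quad(\x\ne\y),\qquad\varphi^\dagger(\x,\x)=0 .
\]
This function takes at most $d+2$ values. It is a metric, since its nonzero values lie in $[1,2]$. For $1\le q\le d$, let $\mathcal V_q$ be the set of all $i$ such that $\varphi^\dagger(\Z_i,\Z_j)=1+q/d$ for some $j$. We declare a change if some $\mathcal V_q$ has at least $\delta^{-1}\log(d/\alpha)$ elements, all larger than $\lceil\delta n\rceil$.

\begin{thm}\label{thm:pointer}
This test has level $\alpha$ for every i.i.d.\ sequence. If (A) holds with $\rho<1$, and $\beta+2\gamma>\rho$, then $E_1$ and $E_2$ can be chosen, depending only on $P,Q,\beta,\gamma$ and $d$, so that the change is detected with probability tending to one.
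\end{thm}

In Example~\ref{ex:scale}, both sets can be taken of the form $\{|z|>c\sqrt{\log d}\}$.

\subsection{How many observations does the best distance need?}

The preceding results together give the following boundary.

\begin{thm}\label{thm:boundary}
Assume (A), let $s=\lfloor d^\beta\rfloor$ and $n=\lfloor d^\gamma\rfloor$ with $0\le\beta<1$ and $\gamma>0$, and put
\[
\gamma^*=\min\Big\{\frac12-\beta,\ \frac{\rho-\beta}2\Big\}.
\]
\begin{enumerate}
\item[$(a)$] If $\gamma<\gamma^*$, every level $\alpha$ test based on a $d^{o(1)}$-bit distance matrix has power at most $\alpha+o(1)$, on average over $S$.
\item[$(b)$] If $\gamma>\gamma^*$, a distribution-free level $\alpha$ test based on an $O(\log d)$-bit distance has power tending to one for every $S$.
\item[$(c)$] Let $\rho=1$ and $1/2-\beta<\gamma<1-2\beta$. Then $|\hat\tau-\tau|=O_P(d^{1-2\beta-\gamma})$. For every $a<1-2\beta-\gamma$ and every estimator $\tilde\tau$ based on a $d^{o(1)}$-bit distance matrix,
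\[
\liminf_{d\to\infty}\ \max_{\tau,S}\P_{\tau,S}\big(|\tilde\tau-\tau|\ge d^a\big)\ge\frac12 .
\]
\end{enumerate}
\end{thm}

The two branches meet at $\beta=1-\rho$. For $1-\rho<\beta<1/2$, Theorems~\ref{thm:detect} and \ref{thm:exp} say more. No distance with $O(\log d)$ bits has nontrivial power when $n\ll\sqrt{d/\log d}/s$, while the exponential distance succeeds when $n\gg\sqrt d/s$. In this range, the distance recommended by Ghoshal et al.\ (2025) is therefore optimal among all such distances up to a factor $\sqrt{\log d}$. In Example~\ref{ex:loc}, the critical size is the square root of their sufficient size $d^{1-2\beta}$.

In Example~\ref{ex:scale}, we have $\rho=1/3$, and the barrier is at $\beta=1/3$ instead of $1/2$. Above it, even the $\ell_\infty$ distance reveals $\tau$ with fixed $n$, provided $n-\tau\ge2$. Indeed, by the usual asymptotics of Gaussian maxima, $\|\Z_i-\Z_j\|_\infty^2/(2\log d)$ converges in probability to $2$, $\max\{2,4\beta\}$ or $\max\{2,6\beta\}$, according as none, one or both of $i,j$ exceed $\tau$. For a general variance $\lambda>1$, the exponent $\gamma^*$ vanishes at $\beta=\min\{1/2,1/\lambda\}$. This is the boundary of Cai et al.\ (2011) for a single, fully observed vector. Just below it, the raw data need $O(\log d)$ observations, whereas distances need a power of $d$.

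\section{Concluding remarks}\label{sec:conclusion}

Reducing the data to pairwise distances has a polynomial cost for sufficiently sparse changes, whichever distance is used, and we have found its exponent. The lower bounds remain valid in every larger model that contains ours. Their proofs do not use that $P$ and $Q$ live on $\R$, so a coordinate may also be a block of dependent variables.

The distance has to be fixed before the data are seen. Distances built from coordinatewise ranks or from screened coordinates are not covered. Our results show that some step of this kind is necessary to reach logarithmic sample sizes. We have not determined the lower-order factors on the boundary, or the localisation rate for $\rho<1$. It is also open how much is gained if a second distance may be chosen after looking at the matrix of a first one.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
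\item Arlot, S., Celisse, A. and Harchaoui, Z. (2019). A kernel multiple change-point algorithm via model selection. \emph{J. Mach. Learn. Res.}, 20.
\item Babai, L., G\'al, A., Kimmel, P. G. and Lokam, S. V. (2003). Communication complexity of simultaneous messages. \emph{SIAM J. Comput.}, 33.
\item Bai, J. (1994). Least squares estimation of a shift in linear processes. \emph{J. Time Series Anal.}, 15.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{Proc. STOC}.
\item Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. \emph{J. R. Stat. Soc. B}, 73.
\item Chakraborty, S. and Zhang, X. (2021). A new framework for distance and kernel-based metrics in high dimensions. \emph{Electron. J. Stat.}, 15.
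\item Chen, H. and Zhang, N. (2015). Graph-based change-point detection. \emph{Ann. Statist.}, 43.
\item Feldman, V. and Ghazi, B. (2017). On the power of learning from $k$-wise queries. arXiv:1703.00066.
\item Ghoshal, S., Banerjee, B. and Ghosh, A. K. (2025). On high-dimensional change-point detection based on pairwise distances. arXiv:2511.10078.
\item Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.}, 49.
\item Matteson, D. S. and James, N. A. (2014). A nonparametric approach for multiple change point analysis of multivariate data. \emph{J. Amer. Statist. Assoc.}, 109.
\item Nayak, A. (1999). Optimal lower bounds for quantum automata and random access codes. \emph{Proc. FOCS}.
\item Sarkar, S. and Ghosh, A. K. (2018). On some high-dimensional two-sample tests based on averages of inter-point distances. \emph{Stat}, 7.
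\item Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{Proc. NIPS}.
\item Song, H. (2026). Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158.
\item Steinhardt, J., Valiant, G. and Wager, S. (2016). Memory, communication, and statistical queries. \emph{Proc. COLT}.
\item Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. \emph{J. R. Stat. Soc. B}, 80.
\item Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. \emph{Biometrika}, 110.
\item Zhu, C. and Shao, X. (2021). Interpoint distance based two sample tests in high dimension. \emph{Bernoulli}, 27.
\end{list}}

\section*{Appendix A: Auxiliary results}

We write $\MI$ for mutual information in natural logarithms and $[K]=\{1,\ldots,K\}$. We use the following standard facts (see Boucheron et al., 2013).
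\begin{enumerate}
\item[(F1)] If $Y_1,\ldots,Y_D$ are independent, the chain rule gives $\sum_q\MI(Y_q;Y')\le\MI((Y_q)_q;Y')$ for any $Y'$.
\item[(F2)] Let $\E_\otimes$ denote expectation under the product of the marginal laws of $Y$ and $Y'$. For bounded $F$, we have $\E F(Y,Y')\le\MI(Y;Y')+\log\E_\otimes e^{F}$ (Donsker--Varadhan). For $0\le F\le1$, we have $|\E F-\E_\otimes F|\le\{\MI(Y;Y')/2\}^{1/2}$ (Pinsker).
\item[(F3)] If $Y$ is a sum of independent centred variables, each bounded by $1$ in absolute value, and $\mathrm{Var}(Y)\le\theta$, then $\P(|Y|>k)\le2(e\theta/k)^k$ for $k>0$ (Bennett).
\end{enumerate}

\begin{applem}\label{lem:layer}
For $G(t)>0$, let $P_t=P(\,\cdot\mid L>t)$. Then $G$ is a probability density on $(0,\infty)$, $P_t\le P/G(t)$, and $Q=\int_0^\infty P_t\,G(t)\,dt$. Moreover, $\Lambda_r\ge1$ and $G(t)\le(\Lambda_r/t)^{1/(1-r)}$. Under (A), $\Lambda_r<\infty$ for all $r<\rho$.
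\end{applem}

\begin{proof}
The first assertions follow from $L=\int_0^\infty1\{L>t\}\,dt$. Since $G\le1$, we have $\Lambda_r\ge1$. Since $G$ is nonincreasing, $tG(t)^{1-r}\le\Lambda_r$. Under (A), take $r<r'<\rho$, so that $\pi(x)\le Cx^{r'}$ on $(0,1]$. Then $tG(t)\le Q(L>t)\le CG(t)^{r'}$. Hence $G(t)^{1-r}\le\min\{1,(C/t)^{(1-r)/(1-r')}\}$, which is integrable.
\end{proof}

\paragraph{One changed coordinate.}
In the rest of Appendix A, the observations have $D\ge d/2$ coordinates, and $\eps=B/d$. Fix a $B$-bit distance matrix $M$ and a function $f(M)\in[0,1]$. For distributions $\bnu=(\nu_1,\ldots,\nu_n)$, let $\Psi(\bnu)$ be the mean of $f(M)$ in the following model. A coordinate $q$ is chosen uniformly from $[D]$. Given $q$, all entries are independent, the $q$th entry of observation $i$ has law $\nu_i$, and all other entries have law $P$.

The functional $\Psi$ is affine in each $\nu_i$. Let $\Psi_0=\Psi(P,\ldots,P)$. For $T\subset[n]$, let $\bnu|_T$ be obtained from $\bnu$ by replacing $\nu_i$ by $P$ for all $i\notin T$. The likelihood ratio of the full data under $\bnu|_{\{i\}}$ is $D^{-1}\sum_q(d\nu_i/dP)(Z_i^{(q)})$. Computing its variance gives
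\begin{equation}\label{eq:one}
|\Psi(\bnu|_{\{i\}})-\Psi_0|\le\Big\{2\eps\int(d\nu_i/dP)^2\,dP\Big\}^{1/2}.
\end{equation}

\paragraph{The enlarged sample.}
Suppose that $\nu_i\le K_iP$ for integers $K_i\ge1$. If $K_i\ge2$, let $\tilde\nu_i=(K_iP-\nu_i)/(K_i-1)$, which is a probability measure. Independently for all $(i,q)$, draw $J_{iq}$ uniformly from $[K_i]$. Given $J_{iq}$, draw $X_{i,1}^{(q)},\ldots,X_{i,K_i}^{(q)}$ independently, with
\[
X_{i,a}^{(q)}\sim\nu_i\ \text{ if }a=J_{iq},\qquad X_{i,a}^{(q)}\sim\tilde\nu_i\ \text{ if }a\ne J_{iq}.
\]
For each fixed $a$, the variable $X_{i,a}^{(q)}$ has law $P$. Let $\X_{i,a}=(X_{i,a}^{(q)})_{q\le D}$, and let $M^*$ be the table of all $\varphi_{ij}(\X_{i,a},\X_{j,a'})$ with $i<j$. It has $\sum_{i<j}K_iK_j$ entries, and it determines the function
\[
g(\av)=f\big((\varphi_{ij}(\X_{i,a_i},\X_{j,a_j}))_{i<j}\big),\qquad\av\in\mathcal K:=[K_1]\times\cdots\times[K_n].
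\]
Let $\mathbf J_q^T\in\mathcal K$ have $i$th component $J_{iq}$ for $i\in T$, and a new independent uniform index for $i\notin T$. Then
\begin{equation}\label{eq:select}
\frac1D\sum_{q=1}^D\E\,g(\mathbf J_q^T)=\Psi(\bnu|_T).
\end{equation}
Indeed, in the sample selected by $\mathbf J_q^T$, the entries in coordinate $q$ are independent with laws $\bnu|_T$. The variables in the other coordinates are independent of these entries and of $\mathbf J_q^T$. For every fixed selection, they give i.i.d.\ entries with law $P$.

\begin{applem}\label{lem:pinsker}
Let $\nu_i\le K_iP$ for all $i$. Let $A\subset[n]$, and let $\Sigma_A$ be the sum of $K_iK_j$ over the pairs $i<j$ that meet $A$. Then $|\Psi(\bnu)-\Psi(\bnu|_{A^c})|\le(\eps\Sigma_A)^{1/2}$.
\end{applem}

\begin{proof}
Let $\mathcal R$ consist of all $J_{iq}$ and $\X_{i,a}$ with $i\notin A$, and let $J_{A,q}=(J_{iq})_{i\in A}$. The variables $\mathcal R,J_{A,1},\ldots,J_{A,D}$ are independent. Given $\mathcal R$, the table $M^*$ takes at most $2^{B\Sigma_A}$ values. So, by (F1),
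\[
\sum_q\MI\big(J_{A,q};(M^*,\mathcal R)\big)\le\MI\big((J_{A,q})_q;M^*\mid\mathcal R\big)\le B\Sigma_A .
\]
Now $g(\mathbf J_q^{[n]})$ is a $[0,1]$-valued function of $J_{A,q}$ and $(M^*,\mathcal R)$. Its mean under the product of their laws is $\E\,g(\mathbf J_q^{A^c})$. By \eqref{eq:select}, (F2) and Jensen's inequality, the difference in question is at most $\{B\Sigma_A/(2D)\}^{1/2}$.
\end{proof}

\paragraph{Posterior weights.}
Let $w_{iq}(a)=\P(J_{iq}=a\mid X_{i,1}^{(q)},\ldots,X_{i,K_i}^{(q)})$. The probability vectors $w_{iq}$ are independent, and each has exchangeable components. The families $\mathbf w_q=(w_{iq})_{i\le n}$ are i.i.d., and we write $\mathbf w=(w_i)_{i\le n}$ for a generic copy. Put $\theta_i=\E\sum_aw_i(a)^2\le1$.

For any $g:\mathcal K\to[0,1]$, let $g=\sum_{U\subset[n]}g_U$ be its Hoeffding decomposition under the uniform law on $\mathcal K$. Thus $g_U$ depends only on $(a_i)_{i\in U}$ and averages to zero in each of these arguments, and the mean squares satisfy $\sum_U\|g_U\|^2\le1$. Note that $g_U=0$ if $U$ contains an $i$ with $K_i=1$. Define
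\[
W_U(\mathbf w,g)=\sum_{\av\in\mathcal K}g_U(\av)\prod_{i=1}^nw_i(a_i).
\]
For every $T\subset[n]$,
\begin{equation}\label{eq:partial}
\sum_{U\subset T}W_U(\mathbf w,g)=\sum_{\av}g(\av)\prod_{i\in T}w_i(a_i)\prod_{i\notin T}K_i^{-1}\in[0,1].
\end{equation}
Given all the $\X_{i,a}$, the indices $J_{iq}$ are independent with laws $w_{iq}$. Hence, for the random function $g$ determined by $M^*$, \eqref{eq:select} becomes
\begin{equation}\label{eq:select2}
\frac1D\sum_q\E\sum_{U\subset T}W_U(\mathbf w_q,g)=\Psi(\bnu|_T).
\end{equation}

\begin{applem}\label{lem:weights}
$(a)$ For fixed $g$, the variables $W_U$ with $U\ne\emptyset$ are centred and orthogonal, and $\E W_U^2\le\|g_U\|^2\prod_{i\in U}\theta_i$.

\noindent$(b)$ If $\ell=d\nu_i/dP\le K_i/2$, then $\theta_i\le24K_i^{-1}\int\ell^2\,dP$.
\end{applem}

\begin{proof}
(a) The variable $W_U$ depends only on $(w_i)_{i\in U}$, and it is a multilinear form in the centred vectors $w_i-K_i^{-1}\mathbf 1$, $i\in U$. This gives centring and orthogonality. For $K_i\ge2$, exchangeability shows that
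\[
\mathrm{Cov}(w_i)=\frac{\theta_i-1/K_i}{K_i-1}\big(\mathbf I-K_i^{-1}\mathbf 1\mathbf 1^\top\big)\preceq\frac{\theta_i}{K_i}\mathbf I .
\]
Taking the tensor product over $i\in U$ gives the bound.

(b) We drop the index $i$. We have $K\ge2$ and $d\tilde\nu/dP\ge1/2$. So $h=d\nu/d\tilde\nu\le2\ell$, and $c:=\int h\,d\nu=\int h^2\,d\tilde\nu\le2\int\ell^2\,dP$. By Bayes' formula, $w(a)=h(X_a)/\sum_{a'}h(X_{a'})$. Also, $\theta=\E\,w(J)=\E\{w(1)\mid J=1\}$. Given $J=1$, the variable $h(X_1)$ has mean $c$, and $Y=\sum_{a\ge2}h(X_a)$ has mean $K-1$ and variance at most $(K-1)c$. Since
\[
w(1)\le\frac{2h(X_1)}{K-1}+1\Big\{Y<\frac{K-1}2\Big\},
\]
Chebyshev's inequality gives $\theta\le6c/(K-1)\le12c/K$.
\end{proof}

\begin{applem}\label{lem:dv}
Let $F(\mathbf w,g)$ be bounded and $v>0$. Suppose that $\E F=0$ and $\E(F^2e^{|F|})\le v$ for every fixed $g:\mathcal K\to[0,1]$. Put $H=2\eps\sum_{i<j}K_iK_j$. Then, for the random function $g$ determined by $M^*$,
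\[
\Big|\frac1D\sum_q\E F(\mathbf w_q,g)\Big|\le H+2\sqrt{vH}.
\]
\end{applem}

\begin{proof}
By (F1), $D^{-1}\sum_q\MI(\mathbf w_q;M^*)\le H$. Let $0<\lambda\le1$. Since $e^z\le1+z+z^2e^{|z|}$, we have $\log\E_\otimes e^{\pm\lambda F}\le\lambda^2v$. By (F2), the left side is at most $H/\lambda+\lambda v$. Take $\lambda=\min\{1,\sqrt{H/v}\}$.
\end{proof}

The point of the next lemma is that the term $n\sqrt\eps$ in part (a) does not grow with the supremum of the density.

\begin{applem}\label{lem:key}
Let $u\ge1$, and let $\nu$ have $P$-density $\ell\le2u$ with $\int\ell^2\,dP\le c_0$. The following bounds hold with $C$ depending only on $c_0$.

\noindent$(a)$ If $\nu_i\in\{P,\nu\}$ for all $i$, then $|\Psi(\bnu)-\Psi_0|\le C(n\sqrt\eps+n^2u^2\eps)$.

\noindent$(b)$ If $\nu_j\le P/x$ for one index $j$ and some $x\in(0,1]$, and $\nu_i\in\{P,\nu\}$ for all $i\ne j$, then
\[
|\Psi(\bnu)-\Psi_0|\le C\big(nu\eps/x+\sqrt{n\eps/x}+nu\sqrt\eps\big).
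\]
\end{applem}

\begin{proof}
Apart from the index $j$ in (b), take $K_i=1$ if $\nu_i=P$, and $K_i=\lceil4u\rceil$ otherwise. By Lemma~\ref{lem:weights}(b), the latter indices have $\theta_i\le\theta:=\min\{1,6c_0/u\}$.

(a) Let $F=\sum_{|U|\ge2}W_U$ and $Y=\sum_iW_{\{i\}}$, and fix $g$. By Lemma~\ref{lem:weights}(a), $\E F=0$, $\E F^2\le\theta^2$ and $\mathrm{Var}(Y)\le\theta$. By \eqref{eq:partial}, $|F|\le1+|Y|$, and the independent summands of $Y$ are bounded by $1$. Splitting according to whether $|Y|\le2$ or $k<|Y|\le k+1$, and using (F3), we get
\[
\E(F^2e^{|F|})\le e^3\theta^2+2\sum_{k\ge2}(k+2)^2e^{k+2}(e\theta/k)^k\le C\theta^2 .
\]
So Lemma~\ref{lem:dv} applies with $v\le C/u^2$ and $H\le Cn^2u^2\eps$. Together with \eqref{eq:select2}, it gives
\[
\Big|\Psi(\bnu)-\Psi_0-\sum_i\{\Psi(\bnu|_{\{i\}})-\Psi_0\}\Big|\le C(n^2u^2\eps+n\sqrt\eps).
\]
By \eqref{eq:one}, the sum over $i$ is at most $Cn\sqrt\eps$ in absolute value.

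(b) We may assume that $nu\sqrt\eps\le1$. Take $K_j=\lceil1/x\rceil$ and $F=\sum_{U\not\subset\{j\}}W_U$. By \eqref{eq:partial}, $|F|\le1$. For fixed $g$, we have $\E F=0$ and $\E F^2\le\theta$, because every $U$ in the sum contains an index other than $j$. So Lemma~\ref{lem:dv} applies with $v\le C/u$ and $H\le C\eps(nu/x+n^2u^2)$. By \eqref{eq:select2},
\[
|\Psi(\bnu)-\Psi(\bnu|_{\{j\}})|\le C\big(nu\eps/x+n^2u^2\eps+\sqrt{n\eps/x}+n\sqrt{u\eps}\big).
\]
The second and fourth terms are at most $nu\sqrt\eps$. Finally, $|\Psi(\bnu|_{\{j\}})-\Psi_0|\le\sqrt{2\eps/x}$ by \eqref{eq:one}.
\end{proof}

\section*{Appendix B: Proofs of the theorems}

\paragraph{Reduction to one coordinate.}
Let $\mathbf Q_\tau=(P,\ldots,P,Q,\ldots,Q)$, with $P$ in the first $\tau$ places, so that $\Psi(\mathbf Q_n)=\Psi_0$. For $\tau<\tau'\le n$, we claim that
\begin{equation}\label{eq:hybrid}
\TV(\mathcal M_\tau,\mathcal M_{\tau'})\le s\,\sup|\Psi(\mathbf Q_\tau)-\Psi(\mathbf Q_{\tau'})|,
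\end{equation}
where the supremum is over all $f$ and all $B$-bit distance matrices on $D=d-s+1\ge d/2$ coordinates.

To prove this, draw $q_1,\ldots,q_s$ from $[d]$ without replacement. For $0\le k\le s$, consider the model in which $q_1,\ldots,q_k$ change after $\tau$ and $q_{k+1},\ldots,q_s$ change after $\tau'$. The laws of $M$ for $k=0$ and $k=s$ are $\mathcal M_{\tau'}$ and $\mathcal M_\tau$. To compare models $k-1$ and $k$, condition on the $q_l$ with $l\ne k$ and on all entries in these coordinates. These variables have the same law in both models. Conditionally, each $\varphi_{ij}$ is a function of the other $D$ coordinates of $\Z_i$ and $\Z_j$, with at most $2^B$ values, and $q_k$ is uniform on these coordinates. So the conditional means of $f(M)$ differ by at most the supremum in \eqref{eq:hybrid}. Summing over $k$ proves the claim.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:detect}}]
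\emph{Step 1: a bound valid for every $r$.} Let $A=\{\tau+1,\ldots,\tau+m\}\subset[n]$. For $i>\tau$, draw $Y_i$ independently from the density $G$, and put $\nu_i=P_{Y_i}$ and $K_i=\lceil1/G(Y_i)\rceil$. For $i\le\tau$, put $\nu_i=P$ and $K_i=1$. By Lemma~\ref{lem:layer}, $\E\Psi(\bnu)=\Psi(\mathbf Q_\tau)$, $\E\Psi(\bnu|_{A^c})=\Psi(\mathbf Q_{\tau+m})$ and $\E K_i^r\le2\Lambda_r$. At most $mn$ pairs meet $A$. So Lemma~\ref{lem:pinsker} and the subadditivity of $z\mapsto z^r$ give
\begin{equation}\label{eq:simple}
|\Psi(\mathbf Q_\tau)-\Psi(\mathbf Q_{\tau+m})|\le\E\min\{1,(\eps\Sigma_A)^{1/2}\},\qquad\E(\eps\Sigma_A)^r\le4\Lambda_r^2\,mn\,\eps^r .
\end{equation}
If $r\le1/2$, then $\min\{1,\sqrt z\}\le z^r$. Taking $m=n-\tau$ and using \eqref{eq:hybrid} proves the theorem in this case.

\emph{Step 2: truncation.} Now let $r>1/2$ and $p=1/(1-r)>2$. All constants below depend only on $r$ and $\Lambda_r$. Since $G(t)\le(\Lambda_r/t)^p$, we have $\int L^2\,dP\le C$ and
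\[
\omega_u:=\int_u^\infty G(t)\,dt\le Cu^{1-p},\qquad\int_u^\infty G(t)^{1/2}\,dt\le Cu^{1-p/2}.
\]
Choose a constant $u_0\ge1$ with $\omega_{u_0}\le1/2$. For $u\ge u_0$, write
\begin{equation}\label{eq:split}
Q=(1-\omega_u)\,Q^{u}+\int_u^\infty P_t\,G(t)\,dt .
\end{equation}
The distribution $Q^{u}$ has density $\min(L,u)/(1-\omega_u)$. So it satisfies the conditions of Lemma~\ref{lem:key} with a constant $c_0$, and $\TV(Q^u,Q)\le\omega_u$.

Fix $u=\eps^{-1/(2p)}$. We may assume that $u\ge u_0$, since otherwise $\eps$ is bounded below and the theorem is trivial. Note that
\[
u^2\eps=\eps^r,\qquad u^{1-p}=\eps^{r/2},\qquad u^{1-p/2}=\eps^{r/2-1/4}.
\]
Let $\bnu^u$ be $\mathbf Q_\tau$ with each $Q$ replaced by $Q^u$. For $j>\tau$, let $\bnu^{u,j,t}$ be $\bnu^u$ with its $j$th component replaced by $P_t$. We insert \eqref{eq:split} for each $i>\tau$, and distinguish whether the second part of the mixture is used for no index, one index, or at least two. This gives
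\begin{equation}\label{eq:three}
|\Psi(\mathbf Q_\tau)-\Psi_0|\le|\Psi(\bnu^u)-\Psi_0|+\sum_{j>\tau}\int_u^\infty|\Psi(\bnu^{u,j,t})-\Psi_0|\,G(t)\,dt+n^2\omega_u^2 .
\end{equation}
By Lemma~\ref{lem:key}(a), the first term is at most $C(n\sqrt\eps+n^2\eps^r)$. The last term is at most $Cn^2\eps^r$.

\emph{Step 3: one extreme observation.} Fix $t>u$ with $x=G(t)>0$. We show that
\begin{equation}\label{eq:extreme}
|\Psi(\bnu^{u,j,t})-\Psi_0|\le C\big\{n(\eps/x)^r+\sqrt{n\eps/x}+n\eps^{r/2}\big\}.
\end{equation}
Put $u'=(x/\eps)^{1/p}$. Then $u'\le\Lambda_ru$, because $x\le(\Lambda_r/u)^p$ and $\eps^{-1/p}=u^2$. Also,
\[
(u')^{1-p}=u'\eps/x=(\eps/x)^r .
\]
If $u'<u_0$, this quantity is bounded below, and \eqref{eq:extreme} is trivial. Otherwise, replace each $Q^u$ in $\bnu^{u,j,t}$ by $Q^{u'}$. This changes $\Psi$ by at most $n(\omega_u+\omega_{u'})\le Cn(\eps/x)^r$. Lemma~\ref{lem:key}(b), with $u'$ in place of $u$, now gives \eqref{eq:extreme}, since $u'\sqrt\eps\le\Lambda_r\eps^{r/2}$.

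By \eqref{eq:extreme}, the middle term of \eqref{eq:three} is at most
\[
C\big\{n^2\eps^r\Lambda_r+n^{3/2}\eps^{1/2}u^{1-p/2}+n^2\eps^{r/2}\omega_u\big\}\le C\big\{n^2\eps^r+(n\sqrt\eps\cdot n^2\eps^r)^{1/2}\big\}.
\]
Hence $|\Psi(\mathbf Q_\tau)-\Psi_0|\le C(n\sqrt\eps+n^2\eps^r)$, and \eqref{eq:hybrid} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:locate}}]
For $r\ge1/2$, Jensen's inequality gives $\E(\eps\Sigma_A)^{1/2}\le\{\E(\eps\Sigma_A)^r\}^{1/(2r)}$. The result follows from \eqref{eq:simple} and \eqref{eq:hybrid}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
\emph{Level.} For an i.i.d.\ sequence, the scores are exchangeable. Given their unordered values, $R_t/(N-t)$ is a martingale and $\E R_t^2=t(N-t)V/\{N(N-1)\}\le V/2$. By Doob's inequality, $\E\max_{t\le N/2}R_t^2\le16\,\E R_{\lfloor N/2\rfloor}^2\le8V$. Reversing the order gives the same bound for $t\ge N/2$. So the conditional mean of $\max_tR_t^2$ is at most $16V$, and Markov's inequality gives the level.

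\emph{The scores under the alternative.} Let $\psi(t)=1-e^{-t}$ and
\[
\zeta_q(z)=\frac1b\sum_{j=1}^b\big\{\psi(|z-Z_j^{(q)}|)-\psi(|z-Z_{n+1-j}^{(q)}|)\big\}.
\]
Then $\xi_i$ differs from $\sum_q\zeta_q(Z_{b+i}^{(q)})$ by at most $1/d$. Put $k=\tau-b$, so that $\min(k,N-k)\ge\delta N/2$. Given the reference observations, we can write
\[
\xi_i=\mu+\Delta1\{i>k\}+e_i+e_i',\qquad|e_i'|\le1/d,
\]
where the $e_i$ are independent and centred with variances at most $\sigma^2$, and
\[
\Delta=\sum_{q\in S}\int\zeta_q\,d(Q-P),\qquad\sigma^2=\sum_{q=1}^d\int\zeta_q^2\,d(P+Q).
\]
The ratio $\Delta/s$ is an average of $sb$ independent bounded variables with mean
\[
\mathcal E=\iint e^{-|z-z'|}\,d(P-Q)(z)\,d(P-Q)(z').
\]
This mean is positive, because $e^{-|z|}$ has a positive Fourier transform. So $\Delta/s\to\mathcal E>0$ in probability. Next, $|\zeta_q|\le1$ for all $q$, and $\E\zeta_q(z)^2\le1/b$ for $q\notin S$. Hence $\E\sigma^2\le2(s+d/b)$, and
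\[
\sigma^2/\Delta^2=O_P(\eta),\qquad\text{where }\eta=1/s+d/(ns^2)=o(n).
\]

(a) We have $R_k\ge\delta^2N\Delta/4-O_P(\sigma\sqrt N)-2N/d$ and $V=O_P\{N(\sigma^2+\Delta^2)\}$. So $R_k/\sqrt V\to\infty$ in probability.

(b) We use the classical argument for a mean shift (Bai, 1994). For $t\ne k$, let $\bar e_{t,k}$ be the average of the $e_i$ with $\min(t,k)<i\le\max(t,k)$. Then
\[
\frac{R_k-R_t}{|k-t|}\ge\frac{\delta\Delta}2-\frac2d-|\bar e|-|\bar e_{t,k}| .
\]
The H\'ajek--R\'enyi inequality, applied on each side of $k$, bounds the conditional probability that $\max_{|t-k|\ge m}|\bar e_{t,k}|\ge z$ by $4\sigma^2/(mz^2)$. The event $\{\delta\Delta\ge8/d\}$ has probability tending to one. On this event, taking $z=\delta\Delta/8$ and applying Chebyshev's inequality to $\bar e$ shows that $|\hat\tau-\tau|\ge m$ has conditional probability at most $C\sigma^2/(m\Delta^2)$, for all $m>0$. Hence $|\hat\tau-\tau|=O_P(\eta)$.
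\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pointer}}]
For an i.i.d.\ sequence, given $|\mathcal V_q|=k$, the set $\mathcal V_q$ is a uniform $k$-subset of $[n]$. It avoids the first $\lceil\delta n\rceil$ indices with probability at most $e^{-\delta k}$. A union bound over $q$ gives the level.

For the power, choose $c\in(\rho,1)$ with $c(\beta+2\gamma)>\max\{\rho,\beta\}$, and put $a_1=c(\beta+\gamma)$ and $a_2=c\gamma$. By (A), there are sets with $P(E_l)\le d^{-a_l/\rho}$ and $Q(E_l)=d^{-a_l+o(1)}$ for $l=1,2$. They satisfy
\begin{gather}
snQ(E_1)\to\infty,\qquad nQ(E_2)/\log d\to\infty,\label{eq:p1}\\
nP(E_1\cup E_2)\to0,\qquad dP(E_1)P(E_2)+sQ(E_1)Q(E_2)\to0.\label{eq:p2}
\end{gather}
Split $\{\tau+1,\ldots,n\}$ into halves $T_1$ and $T_2$. Inspect the entries $Z_i^{(q)}$ with $(i,q)\in T_1\times S$ in a fixed order, and let $(i_0,q_0)$ be the position of the first one in $E_1$. By \eqref{eq:p1}, it exists with probability tending to one. Condition on $(i_0,q_0)$. The entries remain independent, and those of observations outside $T_1$ keep their laws. For $q\ne q_0$, the law of $Z_{i_0}^{(q)}$ is at most twice its original law, since $Q(E_1)\le1/2$ for large $d$.

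Let $\mathcal J=\{j\in T_2:Z_j^{(q_0)}\in E_2\}$. Its size is binomial, so $|\mathcal J|/\log d\to\infty$ in probability by \eqref{eq:p1}. For $j\in\mathcal J$, we have $\kappa(\Z_{i_0},\Z_j)=q_0$ unless some other coordinate also meets the condition defining $\kappa$. Given $\mathcal J$, this has probability at most $4\{dP(E_1)P(E_2)+sQ(E_1)Q(E_2)\}$, which tends to zero. The observations are almost surely distinct. So, by Markov's inequality, at least half of $\mathcal J$ lies in $\mathcal V_{q_0}$ with probability tending to one.

Finally, an index $i\le\tau$ can belong to $\mathcal V_{q_0}$ only if $Z_i^{(q_0)}\in E_1\cup E_2$. By \eqref{eq:p2}, with probability tending to one there is no such index. Since $\tau\ge\lceil\delta n\rceil$, the test rejects with probability tending to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:boundary}}]
(a) We have $\beta+\gamma<1/2$, and we can choose $r$ with $\beta+2\gamma<r<\rho$. By Lemma~\ref{lem:layer} and Theorem~\ref{thm:detect},
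\[
\TV(\mathcal M_\tau,\mathcal M_n)\le d^{\beta+\gamma-1/2+o(1)}+d^{\beta+2\gamma-r+o(1)}\to0 .
\]

(b) If $\gamma>1/2-\beta$, apply Theorem~\ref{thm:exp}. Otherwise, $(\rho-\beta)/2<\gamma\le1/2-\beta$. This forces $\rho<1$, and Theorem~\ref{thm:pointer} applies.

(c) The rate of $\hat\tau$ follows from Theorem~\ref{thm:exp}(b). For the lower bound, we may assume that $a>0$. Let $\tau=\lfloor n/2\rfloor$ and $m=2\lceil d^a\rceil$. Since $a<1-2\beta-\gamma<\gamma$, both $\tau$ and $\tau+m$ lie in $[\delta n,(1-\delta)n]$ for large $d$. As $\rho=1$, Theorem~\ref{thm:locate} applies for every $r\in[1/2,1)$, and
\[
\TV(\mathcal M_\tau,\mathcal M_{\tau+m})\le d^{\beta+(a+\gamma)/(2r)-1/2+o(1)}\to0
\]
for $r$ close enough to $1$. The events $\{|\tilde\tau-\tau|<d^a\}$ and $\{|\tilde\tau-\tau-m|<d^a\}$ are disjoint. So the probability of the first under $\mathcal M_\tau$ and that of the second under $\mathcal M_{\tau+m}$ add up to at most $1+o(1)$. One of them is at most $1/2+o(1)$, which proves the claim.
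\end{proof}

\end{document}
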